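# The Approximability of Strict Minimum Message Length Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farr and Wallace proved that Strict Minimum Message Length (SMML) inference is NP-hard. We determine how closely the optimal message length can be approached in polynomial time in two settings. When the likelihood is given as a finite table, we give an algorithm with additive error $\log_2e+\varepsilon$ bits. By a known result on set cover, the constant is best possible unless P = NP. Our main result concerns the multinomial distribution with any fixed number $N\ge2$ of trials, the categories and the prior being part of the input. Here maximum likelihood has error at most $\log_2(N^N/N!)$ bits. We prove that no polynomial time algorithm guarantees a smaller constant, unless 3SAT with $M$ clauses can be decided in randomized time $2^{O(M^{1-\gamma})}$ for some $\gamma>0$.

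## 1. INTRODUCTION

This paper is about the price, measured in message length, of requiring inductive inference to be computationally efficient.

SMML inference, due to Wallace and Boulton [1] (see also [2]), assigns a model to every possible observation. An observation is transmitted by naming its model and then encoding the observation with the help of that model. The assignment is chosen to make the expected length of this message as small as possible.

Farr and Wallace [3] showed that finding the best assignment is NP-hard, even with a uniform prior and a two-valued likelihood. They solved the binomial case by dynamic programming and asked about the trinomial and general multinomial cases. Later work has described the geometry of optimal solutions [4, 5]. The hardness theorem of [3] concerns exact optimization, so it leaves open whether an efficient algorithm could always come within a small fraction of a bit.

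The closest earlier results on approximation concern minimum entropy set cover, introduced by Halperin and Karp [6]. Cardinal, Fiorini and Joret [7] showed that the greedy algorithm solves it to within $\log_2e$ bits. Using a construction of Feige, Lovász and Tetali [8], they also showed that any smaller constant is NP-hard to achieve. Their lower bound transfers directly to SMML. Their upper bound does not, because in set cover all sets containing a point explain it equally well. We give an algorithm with error $\log_2e+\varepsilon$ bits for every finite likelihood table and every prior.

The multinomial distribution has a continuum of models, and behaves differently. With $N$ trials, the maximum likelihood estimator is always within $\log_2(N^N/N!)$ bits of optimal. This is 1 bit for two trials and about 2.17 bits for three, and it grows linearly with $N$. Our main theorem says that, for every fixed $N\ge2$, *no polynomial time algorithm has a better constant as its worst-case guarantee*. The number of categories is unbounded, the prior is part of the input, and we assume the following.

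**Randomized Almost-ETH.** There is no $\gamma>0$ for which a bounded-error randomized algorithm decides 3SAT on formulas with $M$ clauses in time $2^{O(M^{1-\gamma})}$.

This is the randomized form of the hypothesis used in [9]. The Exponential Time Hypothesis itself was refuted in 2026, but by an algorithm whose running time is consistent with Almost-ETH (see [9, Section 2.1]).

Our reduction builds on Manurangsi's graph of partial assignments [9], subsampled as in [10]. One obstacle is that the distribution of the data must come from a prior which the reduction writes down, and this prior must not give away a good code. We overcome it with zero knowledge, which Feige and Kilian [11] used for a related purpose in graph colouring. A second obstacle is that every model in the simplex must be ruled out, with the exact constant. For this we arrange the categories in levels of very different weights.

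Section 2 fixes notation. The positive results are in Section 3 (tables) and Section 4 (multinomials), and the main negative result is in Section 5.

## 2. SMML INFERENCE AND EXCESS LENGTH

Let $\mathcal X$ be a finite data space, $\Theta$ a set of models, $h$ a prior on $\Theta$ and $f(x|\theta)$ the likelihood. The marginal distribution of the data is $r(x)=\int f(x|\theta)\,dh(\theta)$. From now on logarithms are natural unless marked otherwise, and lengths are in *nits*. One nit is $\log_2e$ bits.

For $S\subseteq\mathcal X$ put
$$c(S,\theta)=-r(S)\ln r(S)-\sum_{x\in S}r(x)\ln f(x|\theta).$$
The expected message length of a map $m:\mathcal X\to\Theta$ is $\sum_\theta c(m^{-1}(\theta),\theta)$, and SMML inference minimizes it. The *error* of $m$ is its length minus the minimum. The *excess* of $m$ is its length minus the entropy of $r$. We write $\Delta(r)$ for the least excess.

A *codebook* is a finite list of pairs $(q_j,\theta_j)$ with $q_j\ge0$ and $\sum_jq_j\le1$. It defines $G(x)=\max_jq_jf(x|\theta_j)$, which satisfies $\sum_xG(x)\le1$. We have
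$$\Delta(r)=\min_{\text{codebooks}}\ \sum_xr(x)\ln\frac{r(x)}{G(x)}\ \ge\ 0. \tag{1}$$
Indeed, a map gives a codebook that is no worse, with the probabilities of its parts as the $q_j$. Conversely, sending each $x$ to an entry attaining $G(x)$ gives a map that is no worse than the codebook, by Gibbs' inequality.

## 3. THE TABULATED CASE

We begin with the problem shown to be NP-hard in [3, Theorem 1].

**TABULATED SMML**
Input: finite sets $\mathcal X$ and $\Theta$, and rational tables for $h$ and $f$.
Output: a map $m:\mathcal X\to\Theta$ of least expected message length.

Our algorithm finds a fractional partition by linear programming and then extracts parts one at a time. The use of level sets is in the spirit of Kleinberg and Tardos [12]. Data with $r(x)=0$ are ignored.

**ALGORITHM 1.** Finding a nearly optimal map.

1. Input: $r$, $f$ and a rational $\varepsilon\in(0,1)$.
2. List all pairs $(q_j,\theta_j)$ in which $\theta_j\in\Theta$ and $q_j\in[\min r,1]$ is an integer power of $1+\varepsilon$. Minimize
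$$\sum_jq_jy_j-1-\sum_{x,j}r(x)z_{xj}\ln\big(q_jf(x|\theta_j)\big)$$
subject to $0\le z_{xj}\le y_j$ and $\sum_jz_{xj}=1$, with $z_{xj}=0$ when $f(x|\theta_j)=0$.
3. For each $j$, take the non-empty sets $\{x:z_{xj}>t\}$, $t\ge0$. Give each the model $\theta_j$, and a weight equal to the length of the interval of $t$ that produces it. Re-index all these triples as $(S_k,\theta_k,w_k)$, and define
$$\Phi(U)=r(U)+\sum_kw_k\,c(S_k\cap U,\theta_k).$$
4. Put $U:=\mathcal X$. While $U\ne\emptyset$:
   - 4.1. among the $k$ with $S_k\cap U\neq\emptyset$, choose one minimizing $c(S_k\cap U,\theta_k)+\Phi(U\setminus S_k)$;
   - 4.2. map $S_k\cap U$ to $\theta_k$, and put $U:=U\setminus S_k$.
5. Output the map.

**THEOREM 1.** *TABULATED SMML can be solved with error at most $1+\varepsilon$ nits, deterministically, in time polynomial in the input size and $1/\varepsilon$. For each fixed $\varepsilon\in(0,1)$, achieving error $1-\varepsilon$ nits is NP-hard, even with a uniform prior and a two-valued likelihood.*

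*Proof.* Let $\Lambda$ be the minimum length. Rounding the probabilities of the parts of an optimal map up to powers of $1+\varepsilon$ shows that the linear program has value at most $\Lambda+\varepsilon$. Since $-t\ln t\le q-t-t\ln q$, the sum $\sum_kw_kc(S_k,\theta_k)$ is at most this value. Hence $\Phi(\mathcal X)\le\Lambda+1+\varepsilon$.

For each $x$, the sets $S_k$ containing $x$ have total weight 1. If $A=S_l\cap U$ is non-empty, concavity of $-t\ln t$ gives
$$c(A\setminus S_k,\theta_l)-c(A,\theta_l)\le\sum_{x\in A\cap S_k}r(x)\big(1+\ln r(A)+\ln f(x|\theta_l)\big).$$
Summed over $k$ with weights $w_k$, the right side becomes $r(A)-c(A,\theta_l)$. Now sum over $l$ with weights $w_l$, and include the change in the term $r(U)$ of $\Phi$. This yields
$$\sum_kw_k\big[c(S_k\cap U,\theta_k)+\Phi(U\setminus S_k)-\Phi(U)\big]\le0.$$
Sets missing $U$ contribute zero. So the part chosen in Step 4.1 costs no more than the resulting fall in $\Phi$, and the total cost is at most $\Phi(\mathcal X)$. Merging parts with the same model cannot increase it. Evaluating logarithms to polynomially many digits adds at most $\varepsilon$, and we rescale $\varepsilon$.

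For the lower bound we use the following result of [7], proved there on the set systems of [8]. Suppose all sets of a set system have the same size $k$, and all points lie in the same number of sets. Each point is to be assigned to a set containing it. Then it is NP-hard to minimize, to within $1-\varepsilon$ nits, the entropy of the set assigned to a uniformly random point.

As in [3], take the sets as equally probable models, with $f(x|\theta)=1/k$ for $x\in\theta$ and $0$ otherwise. Then $r$ is uniform, and every finite message length is the entropy of such an assignment plus $\ln k$. □

## 4. THE MULTINOMIAL CASE

Let $V$ be a finite set of categories. A model is a probability distribution $\theta$ on $V$. An observation is the vector $x$ of counts from $N$ independent trials, so that
$$f(x|\theta)=N!\prod_{v\in V}\frac{\theta(v)^{x_v}}{x_v!}.$$
An observation with no repeated category is identified with an $N$-element subset of $V$.

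**MULTINOMIAL SMML($N$)**
Input: a set $V$, and a prior given as a list of rational models with rational probabilities.
Output: a map of least expected message length from the observations to the set of all distributions on $V$.

For fixed $N$ the data space has polynomial size, and $r$ can be computed in polynomial time. Put
$$c_N=\ln(N^N/N!)=N-\tfrac12\ln(2\pi N)+O(1/N).$$

**PROPOSITION 2.** *For every $r$, the maximum likelihood map $m(x)=x/N$ has excess, and hence error, at most $c_N$.*

*Proof.* The map is injective, so its excess is the expectation of $-\ln f(x|x/N)$. Since $k^k\ge k!$, we have $f(x|x/N)\ge N!/N^N$. □

If instead $|V|$ is fixed and $N$ varies, as for the trinomial, Algorithm 1 applies. Restrict the models to those with denominator $B=\lceil2N|V|/\varepsilon\rceil$. Every $\theta$ has such a model $\theta'\ge(1-|V|/B)\theta$, so the restriction costs at most $\varepsilon$. This gives error $1+2\varepsilon$ in time polynomial in $N$, $1/\varepsilon$ and the size of the prior. A lower bound of $c_N$ for $N\geq3$ therefore needs an unbounded number of categories.

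We will need to know that $\Delta$ is continuous, uniformly in $V$.

**LEMMA 3.** *Let $0<\xi\le1/2$ and $D=c_N+\ln(1/\xi)$. If $r,r'$ are distributions on the observations with $\|r-r'\|_1\le\xi^2$, then $|\Delta(r)-\Delta(r')|\le(3D+4)\xi$.*

*Proof.* Take an optimal codebook for $r$. Let $u=\ln(r/G)$, and let $\bar u$ be $u$ truncated to $[-D,D]$, with $\bar u=0$ where $r=0$. Since $\bar u-u\le e^{-D-u}$, we have $\mathbb E_r\bar u\le\Delta(r)+\xi$.

Multiply the weights of the codebook by $1-\xi$ and add the entries $(\xi r'(x),x/N)$. For the new codebook, $u'=\ln(r'/G')$ is at most $D$ on the support of $r'$. Where also $r'\le(1+\xi)r$, we have $u'\le u+3\xi$, and so $u'\le\bar u+3\xi$. The remaining points have $r'$-mass at most $\xi$. Thus
$$\Delta(r')\le\mathbb E_{r'}\bar u+3\xi+2D\xi\le\Delta(r)+(3D+4)\xi.$$
The roles of $r$ and $r'$ can be exchanged. □

## 5. HARDNESS OF APPROXIMATION

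We now show that the constant in Proposition 2 is the best an efficient algorithm can guarantee.

**THEOREM 4.** *Fix $N\ge2$ and $\varepsilon>0$. There are $\gamma>0$ and a randomized algorithm which turns a 3SAT formula with $M$ clauses, in time $2^{O(M^{1-\gamma})}$, into a possibly empty list of instances of MULTINOMIAL SMML($N$). With probability $1-o(1)$:*

- *if the formula is satisfiable, some listed instance has $\Delta(r)\le\varepsilon$;*
- *otherwise, every listed instance has $\Delta(r)\ge c_N-\varepsilon$.*

*Consequently, under randomized Almost-ETH, no polynomial time algorithm, even a randomized one, solves MULTINOMIAL SMML($N$) with error bounded by a constant less than $c_N$.*

We first replace the formula by a system of constraints whose solutions can be simulated locally. We then construct the instances, and treat the unsatisfiable and satisfiable cases in turn.

A *fragment* is an assignment of binary values to some of $n$ positions, which form its *domain*. The next lemma is a variant of the locally simulatable proofs of [13], which use Kilian's randomization of group products [14]. The commutator device is Barrington's [15].

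**LEMMA 5.** *Fix an integer $s\geq1$. A formula with $M$ clauses can be turned in polynomial time into a system of constraints on $n$ binary positions, together with a graph of bounded degree on the positions. Here $M\le n\le M(\log M)^{O(1)}$, and each constraint involves at most 12 positions. Call a set of positions* safe *if all components it induces in the graph have at most $s$ vertices. The following hold, with constants depending on $s$.*

*(a) If the formula is unsatisfiable, every assignment violates at least $\beta n$ constraints with pairwise disjoint sets of positions, where $\beta>0$ is constant.*

*(b) If it is satisfiable, there is a random solution $a$ for which $\mu(u)=\Pr(a\text{ extends }u)$ can be computed in polynomial time, from the formula and $u$ alone, whenever $u$ has a safe domain.*

*(c) In case (b), let $D$ contain each position with probability $p$, independently of the others and of $a$. There is an integer $0\le z=O(n)$ such that, with probability $1-O(np^{s+1}+1/n)$, the set $D$ is safe and*
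$$\pi_0\le2^z\mu(a|_D)\le1,\qquad\text{where }\pi_0=2^{-\lceil n^{3/4}\rceil}.$$

*Proof.* We use Dinur's PCP theorem [16], as stated in [9, Theorem 6]. It produces in polynomial time a 3SAT formula with $M(\log M)^{O(1)}$ clauses, each variable occurring a bounded number of times. Satisfiability is preserved, and in the unsatisfiable case every assignment falsifies a constant fraction of the clauses. Taking disjoint copies and repeating literals, we may assume there are at least $M$ clauses, each with three literals.

Represent truth values in the symmetric group $S_3$, with even permutations meaning true. Negation is multiplication by a fixed transposition. If $\psi$ is even, the commutator $[\phi,\psi]=\phi\psi\phi^{-1}\psi^{-1}$ equals $1$ for even $\phi$ and $\psi$ for odd $\phi$. So, with $\psi$ a fixed 3-cycle, a clause with literals $\phi_1,\phi_2,\phi_3$ is true exactly when
$$[\phi_1,[\phi_2,[\phi_3,\psi]]]=1.$$
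Write each variable as a product of $s+1$ unknowns, its *shares*. The clause becomes an equation $\chi_1\cdots\chi_d=1$ of bounded length. Each letter $\chi_j$ is a share, the inverse of a share, or a constant.

For each clause take a grid with points $(i,j)$, $0\le i\le s+1$, $0\le j\le d$, and edges directed rightwards and downwards. Label the top edges (row 0) by $\chi_1,\dots,\chi_d$, and the other boundary edges by $1$. Label each remaining edge by a new unknown. For each unit square, impose the constraint that its two directed paths of length two have equal products. Together these constraints imply $\chi_1\cdots\chi_d=1$.

Encode each unknown by three positions, read through a fixed surjection $\{0,1\}^3\to S_3$. Every false clause has a violated square, and every position lies in boundedly many constraints. A greedy choice of violated squares proves (a).

For (b), fix permutations representing a satisfying assignment. Choose the shares of each variable uniformly subject to their product. Give the point $(0,j)$ the potential $\Pi(0,j)=\chi_1\cdots\chi_j$. Give the other boundary points potential $1$, and the interior points independent uniform potentials. Label the edge from $y$ to $y'$ by $\Pi(y)^{-1}\Pi(y')$. With a fixed encoding of each group element, this defines a random solution $a$.

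Consider any set of at most $s$ unknowns, and let $F$ be the set of grid edges among them. Given the shares, the labels on different connected components of $F$ are independent. A component missing the top row has potential $1$ at all its boundary points, so its labels have a known distribution.

A component meeting the top row cannot reach the bottom row. Let $j_0$ be its least column index, and multiply its potentials on the left by $\Pi(0,j_0)^{-1}$. The labels are unchanged, and the interior potentials are still independent and uniform. Each boundary point $(i,j)$ of the component now has potential $\chi_{j_0+1}\cdots\chi_j$. Each of these letters lies directly above a horizontal edge of the component.

The conditional distribution of the chosen unknowns is therefore a known function of at most $s$ shares. Any $s$ shares are independent and uniform. So the joint distribution of any $s$ positions can be computed without knowing the satisfying assignment.

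The solution $a$ is determined by independent *seeds*: one for each variable (its shares) and one for each clause (its interior potentials). A position in a share uses the seed of its variable. A position in a grid uses the seeds of the clause and its variables. Join two positions if they use a common seed. This graph has bounded degree, and $\mu(u)$ factorizes over the components of the domain of $u$. This proves (b).

For (c), there are $O(n)$ connected sets of size $s+1$, so $D$ is unsafe with probability $O(np^{s+1})$. Let $Z$ be the sum of $-\log_2\mu(a|_K)$ over the components $K$ of $D$ with at most $s$ vertices. Each term is bounded, since it involves boundedly many seeds, each uniform on a set of bounded size. So changing one seed, or the membership of one position in $D$, changes $Z$ by $O(1)$. The bounded differences inequality [17] gives
$$\Pr\big(|Z-\mathbb EZ|>n^{2/3}\big)\le e^{-\Omega(n^{1/3})}.$$
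For safe $D$ we have $\mu(a|_D)=2^{-Z}$. Take $z=\max(0,\lfloor\mathbb EZ-n^{2/3}\rfloor)$. □

For an unsatisfiable formula, $\mu(u)$ will mean the number returned by the procedure in (b).

We now choose parameters. Let $L\ge16N^2$ be an integer constant, to be fixed at the end, and put $\xi=N/\sqrt L$. Let
$$g=\lceil n^\alpha\rceil,\qquad\delta=1/g,\qquad b=g^{30N+3},\qquad\lambda=2^{\lceil n^{0.9}\rceil}.$$
Take a set $I$ of *slots*, divided into *levels* $I_1,\dots,I_L$ with $|I_\ell|=b^{2^\ell}$, and put $Q=|I|$. Choose the constant $\alpha>0$ so small that $Q^L\le n^{0.1}$ for large $n$. This implies $g^{15}\le n^{0.01}$. Apply Lemma 5 with $s=\lceil2/\alpha\rceil$. Asymptotic notation refers to $n\to\infty$.

A fragment $u$ with $k$ positions has *weight* $w(u)=\delta^k(1-\delta)^{n-k}$. It is *admissible* if $k\le2\delta n$ and it violates no constraint contained in its domain. A *candidate* $v$ is a slot together with an admissible fragment, and $w(v)$ is the weight of that fragment.

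A *configuration* $C$ is a set of candidates with distinct slots and mutually consistent fragments. We apply $\mu$ and the word 'safe' to $C$ through the union of its fragments. A *tuple* is a configuration of $N$ candidates from distinct levels. For a set $J$ of slots, or a configuration with slot set $J$, let
$$\omega(J)=\prod_\ell|I_\ell|^{-|J\cap I_\ell|}.$$

Given an integer $z$, call a tuple $x$ *typical* if it is safe and $\pi(x)=2^z\mu(x)$ lies in $[\pi_0,1]$. A configuration is *regular* if all the tuples in it are typical. For regular $C$ put
$$P(C)=\mu(C)\prod_{v\in C}w(v),\qquad\sigma(C)=\prod_{v\in C}\lambda w(v)\prod_{\text{tuples }x\subseteq C}\pi(x).$$

**ALGORITHM 2.** Constructing the instances.

1. Keep each candidate $v$ independently with probability $\lambda w(v)$. The kept candidates form the set $V$ of categories.
2. For $z:=0,\dots,n^2$:
   - 2.1. Mark each typical tuple $x$ independently with probability $\pi(x)$. A regular configuration *survives* if its members are all kept and its tuples are all marked. Put $Y(C)=P(C)/\sigma(C)$ if $C$ survives, and $Y(C)=0$ otherwise.
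   - 2.2. Let $\mathcal H$ be the set of surviving tuples, and let $r_0$ be the distribution on $\mathcal H$ proportional to $\omega$.
   - 2.3. For each safe surviving configuration $C$ with one member in each level, take the model uniform on $C$. Give it prior probability proportional to $\omega(C)Y(C)$. Compute the marginal $r$.
   - 2.4. If $r_0$ and the prior are defined and $\|r-r_0\|_1\le\xi^2$, output this instance.

Step 1 is legitimate because $\lambda w(v)\le\lambda e^{-\delta n}\le1$. The survival probability of $C$ is $\sigma(C)$. The algorithm evaluates $\mu$ only on safe configurations, and only considers configurations with at most $L$ members. Its running time is therefore $2^{O(\delta n\log n)}=2^{O(M^{1-\alpha/2})}$. Within this time, its biased coins can be simulated with total error $o(1)$.

The purpose of the marking is that every $x\in\mathcal H$ has the same value
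$$Y(x)=y_0:=2^{-z}\lambda^{-N}.$$

**LEMMA 6.** *If the formula is unsatisfiable then, with probability $1-o(1)$, every $r_0$ constructed has $\Delta(r_0)\ge c_N-o(1)$.*

*Proof.* We first show that consistent pairs of categories are scarce, adapting an argument of [9]. A *literal* is a position together with a value. For a set $A$ of literals, let $W(A)$ be the total weight of the admissible fragments made from literals in $A$. Let $A^\perp$ be the set of literals contradicting none in $A$. We claim that
$$W(A)\,W(A^\perp)\le(1-\delta^{12})^{\beta n}\le\Gamma^{-2},\qquad\text{where }\Gamma=e^{\beta\delta^{12}n/2}. \tag{2}$$

If admissibility is ignored, the left side factorizes over positions. The factor is $1$ at a position where $A$ has exactly one literal, and $1-\delta^2$ elsewhere. Extend these single literals to a full assignment, and take the disjoint violated constraints given by Lemma 5(a). If such a constraint includes a position of the second kind, it contributes a factor at most $1-\delta^2$. Otherwise, an admissible fragment made from $A$ must omit one of its positions, and imposing this contributes a factor at most $1-\delta^{12}$. This proves (2).

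Put $t=g^{13}$ and $k=g^{15}$. Consider a fixed set of admissible fragments of total weight at most $2^k/\Gamma$. The expected number of categories with a fragment in this set is at most $Q\lambda2^k/\Gamma\le\Gamma^{-1/2}$. By independence, there are at least $j$ such categories with probability at most $\Gamma^{-j/2}$. Also $\Gamma^{-t/2}\le8^{-n}$ for large $n$.

For a sequence $Z$ of $k$ fragments, consider those subsequences whose set $A$ of literals has $W(A)>1/\Gamma$. Let $U(Z)$ consist of the admissible fragments made from $A^\perp$ for at least one such $A$. By (2), $U(Z)$ has weight at most $2^k/\Gamma$. There are $4^n$ sets of literals and $3^{nk}$ sequences. So, with probability $1-o(1)$, both of the following hold:

- whenever $W(A)\le1/\Gamma$, fewer than $t$ categories have fragments made from $A$;
- for every $Z$, fewer than $tk$ categories have fragments in $U(Z)$.

By the first statement, the set $A$ of literals used by any $t$ distinct categories has $W(A)>1/\Gamma$. The second then gives:

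> $(*)$ For every sequence of $k$ categories, fewer than $tk$ categories are consistent with $t$ or more distinct terms of the sequence.

This property depends only on $V$, and we assume it from now on.

Fix any model $\theta$. Call a category $v$ *light* if $\theta(v)<g^{-30}$, and *heavy* otherwise. Call a light category *popular* if the light categories consistent with it have $\theta$-mass at least $1/g$.

Let $v$ be popular, and draw categories independently from $\theta$. Until $t$ distinct light categories consistent with $v$ have appeared, each draw gives a new one with probability at least $1/(2g)$. The expected waiting time is thus at most $2gt\le k/2$, so $k$ draws suffice with probability at least $1/2$. By $(*)$, there are at most $2tk$ popular categories, and their mass is at most $2/g^2$. Two independent draws are therefore both light and consistent with probability at most $2/g$. It follows that tuples with two or more light members have total probability at most $N^2/g$ under $\theta$.

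Now fix $q>0$ and let
$$B=\{x\in\mathcal H:\ r_0(x)/g\le qf(x|\theta)\le g\,r_0(x)\}.$$
If $x,x'\in B$ have the same light members, then
$$\frac{\omega(x)}{\omega(x')}\le g^2\,\frac{f(x|\theta)}{f(x'|\theta)}\le g^{30N+2}<b,$$
and likewise with $x$ and $x'$ exchanged. But $\omega(x)=b^{-\sum2^\ell}$, the sum being over the levels of $x$. Hence $x$ and $x'$ occupy the same set of levels.

Let $p_0$ be the $\theta$-mass of the light categories. Let $p_1\ge\dots\ge p_L$ be the masses of the heavy categories in the various levels, in decreasing order. The tuples in $B$ with no light member have probability at most $N!\,p_1\cdots p_N$. Those whose only light member is $v$ have probability at most $N!\,\theta(v)\,p_1\cdots p_{N-1}$. By the arithmetic–geometric mean inequality,
$$\sum_{x\in B}f(x|\theta)\le N!\,p_1\cdots p_{N-1}(p_N+p_0)+\frac{N^2}{g}\le e^{-c_N}+\frac{N^2}g. \tag{3}$$

Finally take any codebook, and put $\rho=G/r_0$ on $\mathcal H$. Applying (3) to each entry gives
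$$\sum_{x:\,\rho(x)\le g}G(x)\le e^{-c_N}+(N^2+1)/g.$$
The set where $\rho>g$ has $r_0$-mass $\vartheta\le1/g$. Jensen's inequality, on this set and on its complement, gives
$$\mathbb E_{r_0}\ln\rho\le(1-\vartheta)\ln\frac{e^{-c_N}+(N^2+1)/g}{1-\vartheta}+\vartheta\ln\frac1\vartheta=-c_N+o(1).$$
The lemma follows from (1). □

In the satisfiable case we must turn a fractional cover into an almost equally small cover, with sets of growing size. We use Rödl's nibble method [18], with the form of induction found in [19].

**LEMMA 7.** *Fix $\xi\in(0,1)$. For each $n$, let $\Omega$ be a finite probability space with a finite family of subsets $e$ of size at most $R\geq1$, having non-negative weights $y(e)$. Suppose that the sets containing any given point have total weight at least 1. Suppose also that those containing any two given points have total weight at most $\kappa'$, where $R=o(\ln(1/\kappa'))$. Then, for large $n$, some subfamily with at most $(1+\xi)\sum_ey(e)$ members covers probability at least $1-\xi$.*

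*Proof.* We may assume that the weight through each point is exactly 1. To arrange this, delete each point from each set independently with the appropriate probability, and divide the weight of the set among the outcomes.

Let $\zeta=\xi/2$ and $p_j=e^{-\zeta j}$. Fix a constant $d$ with
$$\frac{1+\zeta}{1+\xi}+\frac{p_d}{\xi}<1.$$
Start with $\Omega_0=\Omega$. In round $j=0,\dots,d-1$, select each $e\subseteq\Omega_j$ an independent Poisson number of times, with mean $\zeta y(e)p_j^{1-|e|}$. Remove the points of the selected sets to obtain $\Omega_{j+1}$.

Call a quantity *negligible* if it is $o(e^{-CR})$ for every constant $C$. This property holds for $\kappa'$. It is preserved by square roots and by multiplication by $e^{O(R)}$. We claim that
$$\Pr(A\subseteq\Omega_j)=(1+\text{negligible})\,p_j^{|A|}\quad\text{uniformly for }|A|\le(2d-2j+1)R. \tag{4}$$

This is clear for $j=0$. Assume it for $j$, and let $A$ be in the range for $j+1$. Given $\Omega_j\supseteq A$, the set $A$ is untouched in round $j$ with probability $e^{-\zeta X}$, where
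$$X=\sum_{e\subseteq\Omega_j,\ e\cap A\ne\emptyset}y(e)\,p_j^{1-|e|}.$$
The sets meeting $A$ have total weight at most $|A|$. Those meeting it exactly once have weight at least $|A|-|A|^2\kappa'$. The pairs of sets that both meet $A$, and meet each other outside $A$, have total product weight at most $|A|R\kappa'$.

Expand $X$ and $X^2$, and take expectations conditional on $A\subseteq\Omega_j$. The terms involving a set that meets $A$ more than once, or a pair that meets outside $A$, have negligible sum. In each other term, (4) cancels the powers of $p_j$, with negligible relative error. So the conditional expectation of $(X-|A|)^2$ is negligible. Hence that of $e^{-\zeta X}$ is $e^{-\zeta|A|}$, with negligible relative error. This proves (4).

By (4), the expected number of selections is at most
$$(1+o(1))\,\zeta\sum_jp_j\sum_ey(e)\le(1+\zeta+o(1))\sum_ey(e),$$
and the expected uncovered probability is $p_d+o(1)$. Divide the number of selections by $(1+\xi)\sum_ey(e)$, divide the uncovered probability by $\xi$, and add. The sum has expectation less than 1, so some outcome meets both requirements. □

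**LEMMA 8.** *If the formula is satisfiable then, with probability $1-o(1)$, Algorithm 2 outputs an instance whose $r_0$ satisfies $\Delta(r_0)\le(2c_N+6)\xi+o(1)$.*

*Proof.* Take the $z$ given by Lemma 5(c) for $p=1-(1-\delta)^N$, and put $R=Q^N\le n^{0.1}$. Let $J$ be either $I$ or a set with one slot in each level. Let $\mathcal C_J$ be the family of regular configurations with slot set $J$, required also to be safe if $J\ne I$.

Consider the following experiment. Draw the solution $a$. Give each slot of $J$ the restriction of $a$ to its own random set of positions, chosen independently at rate $\delta$. A regular configuration $C$ with slots in $J$ is contained in the outcome with probability $P(C)$. By Lemma 5(c), a union bound over at most $R$ tuples, and the Chernoff bound for the sizes of the fragments, the outcome lies in $\mathcal C_J$ with probability $1-O(n^{-0.9})$.

For a configuration $B$, put
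$$Y_J(B)=\sum_{B\subseteq C\in\mathcal C_J}Y(C).$$
Now let $B$ be empty, or a typical tuple with slots in $J$. Write $\mathbb E_B$ for expectation given that $B$ survives. Put $y_B=P(B)/\sigma(B)$, which is $1$ or $y_0$ respectively. Then
$$\mathbb E_BY_J(B)=y_B\Pr(\text{outcome}\in\mathcal C_J\mid\text{outcome}\supseteq B). \tag{5}$$

Suppose $C,C'\in\mathcal C_J$ and $C\cap C'=B\cup A$, with $A$ disjoint from $B$. If $A$ is empty, $Y(C)$ and $Y(C')$ are independent given that $B$ survives. In general,
$$\mathbb E_B[Y(C)Y(C')]=\frac{P(C)P(C')}{\sigma(B)\,\sigma(B\cup A)}\le\frac{P(C)P(C')\,\pi_0^{-R}}{\sigma(B)^2\prod_{v\in A}\lambda w(v)}.$$
The sum of $P(C')$ over $C'\supseteq B\cup A$ is at most $P(B\cup A)\le P(B)\prod_{v\in A}w(v)$. Sum over $C'$, then over non-empty $A\subseteq C\setminus B$, and then over $C$. We obtain
$$\mathbb E_B\sum_{C\cap C'\supsetneq B}Y(C)Y(C')\le\kappa\,y_B^2,\qquad\kappa=\pi_0^{-R}\big((1+1/\lambda)^Q-1\big)\le e^{-n^{0.8}}. \tag{6}$$
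In particular, the conditional variance of $Y_J(B)$ is at most $\kappa y_B^2$.

Let $T\subseteq J$ consist of $N$ slots from distinct levels, and let $\mathcal H_T$ be the set of members of $\mathcal H$ with slot set $T$. A typical tuple $x$ survives with probability $P(x)/y_0$. So (5) and (6) give
$$\mathbb E\sum_{x\in\mathcal H_T}|Y_J(x)-y_0|\le O(n^{-0.9})+\sqrt\kappa.$$
There are $O(n^{0.1})$ pairs $(J,T)$. By the inequalities of Markov and Chebyshev, with probability $1-o(1)$,
$$\sum_{x\in\mathcal H_T}|Y_J(x)-y_0|\le n^{-1/2}\ \text{ for all }J,T,\qquad Y_I(\emptyset)=1+o(1). \tag{7}$$

Since $\sum_{x\in\mathcal H_T}Y_J(x)=Y_J(\emptyset)$, it follows that $y_0|\mathcal H_T|$ and $Y_J(\emptyset)$ are $1+o(1)$, uniformly in $T$ and $J$. Also $\sum_T\omega(T)=\binom LN$. Hence
$$r_0(x)=(1+o(1))\,\omega(x)\,y_0\Big/\binom LN\qquad(x\in\mathcal H). \tag{8}$$

We next check that the instance is output. Let $J$ range over the sets with one slot in each level. Then $\sum_J\omega(J)=1$ and $\sum_{J\supseteq T}\omega(J)=\omega(T)$. The normalizing constant of the prior is therefore $1+o(1)$, and for $x\in\mathcal H_T$,
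$$r(x)=(1+o(1))\,\frac{N!}{L^N}\sum_{J\supseteq T}\omega(J)Y_J(x).$$
Put $\eta=N!\binom LN/L^N\ge1-N(N-1)/(2L)$. By (7) and (8), $\sum_{x\in\mathcal H}|r(x)-\eta r_0(x)|=o(1)$. Thus $\|r-r_0\|_1\le2(1-\eta)+o(1)\le\xi^2$, as Step 2.4 requires.

It remains to find a good codebook. Call $x\in\mathcal H$ *crowded* if $Y_I(x\cup\{v\})>\kappa^{1/4}y_0$ for some $v\notin x$. In that event, the sum in (6), with $J=I$ and $B=x$, exceeds $\kappa^{1/2}y_0^2$. So a surviving tuple is crowded with conditional probability at most $\kappa^{1/2}$, and the expected number of crowded tuples is at most $R\kappa^{1/2}/y_0$. By Markov's inequality and (8), they have $r_0$-mass $o(1)$ with probability $1-o(1)$.

By (7), the tuples with $Y_I(x)<(1-n^{-1/4})y_0$ also have mass $o(1)$. Remove both kinds from $\mathcal H$, and let $\Omega$ be what remains, with the conditional distribution induced by $r_0$.

To each surviving $C\in\mathcal C_I$ attach the set of its tuples in $\Omega$, with weight $Y(C)/((1-n^{-1/4})y_0)$. A configuration containing two distinct tuples $x,x'$ contains $x\cup\{v\}$ for any fixed $v\in x'\setminus x$. So Lemma 7 applies with $\kappa'=2\kappa^{1/4}$. It yields at most $(1+\xi+o(1))/y_0$ configurations, which leave $r_0$-mass at most $2\xi$ uncovered.

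For each chosen $C$, let $\theta_C$ give probability $1/(L|I_\ell|)$ to each member of $C$ in level $\ell$. Give these models equal weights, with total $1-2\xi$. Add an entry $(r_0(x),x/N)$ for each uncovered $x\in\mathcal H$.

If $x$ is a tuple in a chosen $C$, then $f(x|\theta_C)=N!\,\omega(x)/L^N$. So (8) gives
$$\ln\frac{r_0(x)}{G(x)}\le\ln\frac{1+\xi}{(1-2\xi)\eta}+o(1)\le6\xi+o(1).$$
For uncovered $x$, the left side is at most $c_N$. The lemma follows from (1). □

*Proof of Theorem 4.* Choose $L$ so large that both $(2c_N+6)\xi$ and the bound in Lemma 3 are less than $\varepsilon/3$. Every instance output has $\|r-r_0\|_1\le\xi^2$. So Lemmas 3, 6 and 8 give the two stated properties, with $\gamma=\alpha/2$.

Suppose a polynomial time algorithm has error at most $c_N-3\varepsilon$ with probability at least $2/3$. Run it on every listed instance, and evaluate the excess of each answer to within $\varepsilon/4$. For a satisfiable formula, some answer has excess at most $c_N-2\varepsilon$, with probability at least $2/3-o(1)$. For an unsatisfiable formula, all answers have excess at least $c_N-\varepsilon$, with probability $1-o(1)$. This decides 3SAT in randomized time $2^{O(M^{1-\gamma})}$. Since $\varepsilon$ was arbitrary, the theorem follows. □

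The priors used above have finite support. Smooth priors make the problem no easier.

**COROLLARY 9.** *Theorem 4 also holds for priors with a polynomial density on the simplex, given as finite mixtures of Dirichlet distributions with positive integer parameters.*

*Proof.* Replace each model $\theta$ in the prior by the Dirichlet distribution with parameters $1+B\theta(v)$, where $B=nL(|V|+N)$. These are integers because $\theta(v)\in\{0,1/L\}$. Under this component, whatever the earlier trials show, the next trial gives $v$ with probability at least
$$\frac{B\,\theta(v)}{B+|V|+N}\ge(1-1/n)\,\theta(v).$$
The new marginal $r'$ is computable in polynomial time and satisfies $r'\ge(1-1/n)^Nr$. Hence $\|r-r'\|_1=o(1)$, and Lemma 3 applies. □

## 6. CONCLUSIONS

For finite likelihood tables, the threshold for efficient approximation of SMML inference is $\log_2e$ bits, assuming P ≠ NP. For multinomials with $N\ge2$ trials and arbitrarily many categories, it is $\log_2(N^N/N!)$ bits, assuming randomized Almost-ETH, and maximum likelihood attains it. Under the same hypothesis, no algorithm running in time polynomial in the sizes of the data space and the prior has bounded error on all multinomial problems.

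These are worst-case results, and the hard priors are specially constructed. We have not shown that the multinomial bound follows from P ≠ NP alone. It would be interesting to know whether quasi-polynomial time suffices to improve on maximum likelihood, and how the threshold depends on the number of categories when that number grows slowly.
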